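\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cmax}{C^{\mathrm{max}}_\mu}

\title{SGD for Semidiscrete Couplings without Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidiscrete coupling pairs noise with one of $N$ data points through a potential vector, which can be fitted by stochastic gradient descent (SGD). \citet{mzkc} proved that, with or without entropic regularization, $K$ steps give a marginal error of order $K^{-1/2}$ in $\chi^2$ divergence and an excess transport cost of order at most $K^{-1/4}$. In the unregularized case, their proof rests on a second-order regularity theorem for the dual objective. We give a short proof that never differentiates that objective and imports no result from optimal transport. Because an SGD step is small in $\ell_1$ norm, it suffices to control the mass sent to one data point at a time, and Fubini's theorem does this. Expanding the squared norm of the potential then bounds the cost. We recover the full theorem with explicit constants, remove its dependence on the norm of an optimal potential, and improve the cost rate to $K^{-1/2}$.
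\end{abstract}

\section{Introduction}

Flow matching trains a generative model on pairs of noise and data points, and pairs drawn from an optimal transport (OT) coupling tend to give straighter flows. Since the noise is continuous and the dataset finite, that coupling solves a \emph{semidiscrete} OT problem, whose dual variable is a single vector $g\in\R^N$. \citet{mzkc} fit this vector by SGD, following \citet{genevay}. Their main theorem (Theorem~2 in their paper) guarantees that the resulting coupling has nearly the right marginal and nearly optimal cost, for every regularization level $\varepsilon\ge0$.

\paragraph{The Hessian Approach.}
The only earlier proof we know of is the original one. It differentiates the dual objective and bounds the Euclidean operator norm of its Hessian. For $\varepsilon=0$, that Hessian is a graph Laplacian whose weights are integrals over the interfaces between Laguerre cells. The formula is imported from \citet[Theorem~1.3]{kmt}, whose proof involves transversality estimates and a bound on the measure of the singular set of a cell. Two further steps convert the gradient bound into a cost bound: a Lagrangian computation, and an estimate of the distance from the iterates to an optimal potential.

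\paragraph{One Cell at a Time.}
Euclidean smoothness is more than the algorithm needs. Each update is a multiple of a difference of two probability vectors, so it is small in $\ell_1$. By H\"older's inequality, the change in the marginal then only has to be small in $\ell_\infty$. This is a statement about a single cell, and the interactions between cells play no role. After recalling the setting in Section~\ref{sec:bg},
\begin{itemize}
\item We state in Section~\ref{sec:main} a version of the theorem with explicit constants and a stronger cost bound, under the same hypotheses.
\item We prove it in Appendix~\ref{app:proofs} from two elementary lemmas and two telescoping sums. The proof needs no Hessian, no strong duality and no optimal potential.
\end{itemize}

\section{Background and related work}\label{sec:bg}

\paragraph{Semidiscrete optimal transport.}
Let $\mu$ be a probability measure on $\R^d$, and let $\nu$ be a probability measure with atoms $y_1,\dots,y_N$ of masses $b_1,\dots,b_N>0$ summing to one, where $N\ge2$. Fix a real-valued measurable cost $c$ and $\varepsilon\ge0$. We omit $\varepsilon$ from the notation, write $\Sigma_N$ for the probability simplex, and write $\|\cdot\|$ for the Euclidean norm. A \emph{plan} is a measure $\pi(\mathrm{d}x,y_j)=p_j(x)\mu(\mathrm{d}x)$, where $p:\R^d\to\Sigma_N$ is measurable. Its cost is
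\[
\cC(\pi):=\int\sum_{j}p_j(x)\Big[c(x,y_j)+\varepsilon\log\frac{p_j(x)}{b_j}\Big]\dd\mu(x),
\]
with $0\log0=0$. The OT value $\cC^\star$ is the infimum of $\cC$ over couplings of $\mu$ and $\nu$, that is, over plans with $\int p\dd\mu=b$.

\paragraph{Plans from potentials.}
For $g\in\R^N$ and $x\in\R^d$, define the scores $z_j:=g_j-c(x,y_j)$. When $\varepsilon>0$, set
\[
f_g(x):=-\varepsilon\log\sum_i b_ie^{z_i/\varepsilon},
\qquad
s_g(x)_j:=\frac{b_je^{z_j/\varepsilon}}{\sum_i b_ie^{z_i/\varepsilon}}.
\]
When $\varepsilon=0$, set $f_g(x):=-\max_i z_i$, and let $s_g(x)$ be the distribution $b$ conditioned on $\arg\max_i z_i$. The set of $x$ at which $j$ has a maximal score is the $j$-th \emph{Laguerre cell}. Let $\pi_g$ be the plan with $p=s_g$. Its second marginal, its residual, and the \emph{semidual} objective are
\[
m(g):=\int s_g\dd\mu,\qquad r(g):=b-m(g),\qquad F(g):=\int f_g\dd\mu+\langle b,g\rangle.
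\]
The marginal error is measured by $\chi^2(m(g)\,\|\,b)=\sum_j r_j(g)^2/b_j$. The step size of \citet{mzkc} involves $\Delta:=\sup F-F(0)$, so $F(0)$ and $\Delta$ are understood to be finite. Since $|f_g-f_0|\le\|g\|_\infty$, the function $F$ is then bounded on bounded sets.

\paragraph{Stochastic gradient steps.}
Given a step size $\eta$ and a batch size $M\ge1$, SGD starts from $g_0=0$ and iterates
\begin{equation}\label{eq:sgd}
g_{k+1}=g_k+\eta\,\xi_k,\qquad \xi_k:=b-\frac1M\sum_{l=1}^M s_{g_k}(x_{k,l}),
\end{equation}
where the $x_{k,l}$ are independent samples from $\mu$. Subscripts $k,t$ denote iterations, while $i,j$ denote coordinates. Telescoping the objective to bound the gradient at a random iterate is a standard technique \citep{ghadimi}, which we share with the original proof. Our cost bound~\eqref{eq:cost} is an instance of the drift-plus-penalty argument of network optimization \citep[\S II-H]{neely}, with $g_k$ in the role of the virtual queue. \citet{genans} obtain faster rates for a projected variant of \eqref{eq:sgd}, under a Poincar\'e--Wirtinger inequality that is not assumed here.

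\paragraph{Stability of cell masses.}
Lipschitz bounds for $m$ on compact domains have been derived from the coarea formula \citep{merigot}. \citet{bansil} obtain one by summing over the competing data points, which costs a factor $N$. To avoid that factor, we sweep the whole boundary layer of a cell by nested polyhedra. This device comes from the literature on Nazarov's Gaussian anti-concentration inequality; see \citet[\S3.2]{harsha} and \citet{cck}. Pairing $\ell_1$ with $\ell_\infty$ is also familiar from analyses of Sinkhorn's algorithm \citep{altschuler}. Our contribution is to observe that these elementary tools give the entire theorem.

\section{A First-Order Analysis of Semidiscrete SGD}\label{sec:main}

\paragraph{Convergence Guarantee.}
For $\varepsilon=0$ we work under the hypothesis of \citet[Assumption~1]{mzkc}.

\begin{assumption}\label{ass}
The cost is $c(x,y)=-\langle x,y\rangle$, and $\delta:=\min_{i\ne j}\|y_i-y_j\|$ is positive. The measure $\mu$ has a Lebesgue density $\rho$ such that $\int_{\partial A}\rho\dd S\le\Cmax$ for every convex $A\subseteq\R^d$, where $S$ is the $(d-1)$-dimensional surface measure.
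\end{assumption}

The standard Gaussian satisfies this surface bound with $\Cmax=4d^{1/4}$ \citep{ball}.

\begin{theorem}\label{thm}
Let $\varepsilon>0$ and $L:=1/\varepsilon$, or let $\varepsilon=0$ and $L:=\Cmax/\delta$ under Assumption~\ref{ass}. Fix $K\ge1$, and draw $t$ uniformly from $\{0,\dots,K-1\}$, independently of the samples. For every $\eta>0$, the iterates \eqref{eq:sgd} satisfy
\begin{align}
\E\|r(g_t)\|^2&\le\frac{\Delta}{\eta K}+4L\eta,\label{eq:res}\\
\E[\cC(\pi_{g_t})]-\cC^\star&\le\eta.\label{eq:cost}
\end{align}
For the step size $\eta=\sqrt{\Delta/(LK)}$, they satisfy
\begin{equation}\label{eq:tuned}
\E\big[\chi^2(m(g_t)\,\|\,b)\big]\le\frac{5}{\min_jb_j}\sqrt{\frac{L\Delta}{K}},
\qquad
\E[\cC(\pi_{g_t})]-\cC^\star\le\sqrt{10}\,\Big(\frac{\Delta}{L}\Big)^{1/2}\Big(\frac{L\Delta}{K}\Big)^{1/4}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{mzkc} is \eqref{eq:tuned} with unspecified absolute constants and with the larger factor $(\|g^\star\|^2+\Delta/L)^{1/2}$ in place of $(\Delta/L)^{1/2}$, where $g^\star$ maximizes $F$. It therefore follows for every $K$ and every $\varepsilon\ge0$. At the same step size, \eqref{eq:cost} bounds the excess cost by $\sqrt{\Delta/(LK)}$, which improves the rate from $K^{-1/4}$ to $K^{-1/2}$.

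\paragraph{Why Avoid the Hessian.}
Working at first order also settles a point of rigor. Theorem~1.3 of \citet{kmt} is stated for a H\"older density on a compact domain, at potentials whose cells all have positive mass. Assumption~\ref{ass} does not provide these conditions, and the Hessian can fail to exist. For example, let $\mu$ be uniform on $[0,1]$, with $y_1=0$ and $y_2=1$. The assumption holds with $\Cmax=2$, yet at $g=(0,\theta)$ we have $m_2(g)=\min\{1,\max\{0,1+\theta\}\}$. This has a kink at $\theta=0$, which is the starting point of SGD. Our proof covers such densities, and Gaussians, with no approximation step.

\subsection*{Limitations and Discussion}
Like the original theorem, ours concerns a constant step size and a randomly chosen iterate. It does not cover the averaged AdaGrad iterates used in the experiments of \citet{mzkc}. The cost bounds are one-sided in both works: $\pi_{g_t}$ need not have marginal $\nu$, so its cost may fall below $\cC^\star$. They should therefore be read together with the marginal bound. The proof of \eqref{eq:cost} alone does not use Assumption~\ref{ass}.

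\subsection*{Conclusion}
The convergence of SGD for semidiscrete OT follows from a pointwise variational inequality and a bound on the mass near the boundary of one cell. Telescoping $F(g_k)$ controls the marginal, and telescoping $\|g_k\|^2$ controls the cost.

\begin{thebibliography}{13}

\bibitem[Altschuler et~al.(2017)]{altschuler}
J.~Altschuler, J.~Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
\emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem[Aurenhammer et~al.(1998)]{aha}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20(1):61--76, 1998.

\bibitem[Ball(1993)]{ball}
K.~Ball.
The reverse isoperimetric problem for Gaussian measure.
\emph{Discrete \& Computational Geometry}, 10:411--420, 1993.

\bibitem[Bansil and Kitagawa(2020)]{bansil}
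M.~Bansil and J.~Kitagawa.
Quantitative stability in the geometry of semi-discrete optimal transport.
arXiv:2002.02022, 2020.

\bibitem[Chernozhukov et~al.(2017)]{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Detailed proof of Nazarov's inequality.
arXiv:1711.10696, 2017.

\bibitem[Genans et~al.(2025)]{genans}
F.~Genans, A.~Godichon-Baggioni, F.-X.~Vialard, and O.~Wintenberger.
Stochastic optimization in semi-discrete optimal transport: Convergence analysis and minimax rate.
arXiv:2510.25287, 2025.

\bibitem[Genevay et~al.(2016)]{genevay}
A.~Genevay, M.~Cuturi, G.~Peyr\'e, and F.~Bach.
Stochastic optimization for large-scale optimal transport.
\emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

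\bibitem[Harsha et~al.(2009)]{harsha}
P.~Harsha, A.~Klivans, and R.~Meka.
An invariance principle for polytopes.
arXiv:0912.4884, 2009.

\bibitem[Kitagawa et~al.(2019)]{kmt}
J.~Kitagawa, Q.~M\'erigot, and B.~Thibert.
Convergence of a Newton algorithm for semi-discrete optimal transport.
\emph{Journal of the European Mathematical Society}, 21(9):2603--2651, 2019.

\bibitem[M\'erigot and Thibert(2020)]{merigot}
Q.~M\'erigot and B.~Thibert.
Optimal transport: discretization and algorithms.
arXiv:2003.00855, 2020.

\bibitem[Mousavi-Hosseini et~al.(2025)]{mzkc}
A.~Mousavi-Hosseini, S.~Y.~Zhang, M.~Klein, and M.~Cuturi.
Flow matching with semidiscrete couplings.
arXiv:2509.25519, 2025. Also in \emph{International Conference on Learning Representations}, 2026.

\bibitem[Neely(2014)]{neely}
M.~J.~Neely.
A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs.
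arXiv:1412.0791, 2014.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Properties of the Semidual and the Marginal}

The first lemma is classical. For $\varepsilon>0$ it is the Gibbs variational principle, and for $\varepsilon=0$ the argument goes back to \citet{aha}; see also \citet[\S2.1]{kmt}.

\begin{lemma}\label{lem:dual}
For all $\varepsilon\ge0$ and $g,g'\in\R^N$,
\begin{align}
F(g)-F(g')&\ge\langle g-g',r(g)\rangle,\label{eq:support}\\
\cC(\pi_g)-\cC^\star&\le-\langle g,r(g)\rangle.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
For every $x$ and every $p\in\Sigma_N$,
\[
\sum_jp_j\Big[c(x,y_j)+\varepsilon\log\frac{p_j}{b_j}\Big]\ge f_g(x)+\langle g,p\rangle,
\quad\text{with equality at }p=s_g(x).
\]
Indeed, the difference of the two sides is $\varepsilon\,\mathrm{KL}(p\,\|\,s_g(x))$ if $\varepsilon>0$, and $\max_jz_j-\langle p,z\rangle$ if $\varepsilon=0$. Integrating, we get for every plan $\pi$
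\[
\cC(\pi)\ge F(g)-\Big\langle g,\,b-\int p\dd\mu\Big\rangle,
\quad\text{with equality at }\pi=\pi_g.
\]
Applied to the plan $\pi_g$ with the two potentials $g$ and $g'$, this reads
\[
F(g)-\langle g,r(g)\rangle=\cC(\pi_g)\ge F(g')-\langle g',r(g)\rangle,
\]
which gives \eqref{eq:support}. Applied to couplings of $\mu$ and $\nu$, it gives $\cC^\star\ge F(g)$. Together with the equality in the last display, this proves \eqref{eq:gap}.
\end{proof}

The second lemma is the only place where Assumption~\ref{ass} enters.

\begin{lemma}\label{lem:lip}
Under the hypotheses of Theorem~\ref{thm}, $\|m(g')-m(g)\|_\infty\le2L\|g'-g\|_\infty$ for all $g,g'\in\R^N$.
\end{lemma}

\begin{proof}
Fix $j$ and put $a:=2\|g'-g\|_\infty$. By symmetry, it suffices to show that $m_j(g')-m_j(g)\le La$.

Suppose $\varepsilon>0$. Passing from $g'$ to $g$ changes each $e^{z_i/\varepsilon}$ by a factor between $e^{-a/(2\varepsilon)}$ and $e^{a/(2\varepsilon)}$. Hence $s_g(x)_j\ge e^{-a/\varepsilon}s_{g'}(x)_j\ge s_{g'}(x)_j-a/\varepsilon$, and we integrate over $x$.

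Suppose $\varepsilon=0$. Consider the margin by which $j$ wins under $g$,
\[
u(x):=\min_{i\ne j}\big[g_j-g_i+\langle x,y_j-y_i\rangle\big].
\]
If $u(x)>0$, then $s_g(x)_j=1$. If $u(x)<-a$, then $j$ loses under $g'$ as well, so $s_{g'}(x)_j=0$. Therefore
\[
m_j(g')-m_j(g)\le\mu\{-a\le u\le0\}.
\]
Partition $\R^d$ into Borel sets $P_i$, $i\ne j$, according to the smallest index attaining the minimum in $u$. On $P_i$, the function $u$ is affine with slope $y_j-y_i$. Fubini's theorem, applied on each $P_i$ along the hyperplanes orthogonal to that slope, gives
\[
\mu\{-a\le u\le0\}
=\sum_{i\ne j}\frac1{\|y_j-y_i\|}\int_{-a}^0\int_{P_i\cap\{u=\tau\}}\rho\dd S\dd\tau
\le\frac1\delta\int_{-a}^0\int_{\{u=\tau\}}\rho\dd S\dd\tau.
\]
The set $\{u\ge\tau\}$ is a convex polyhedron. Each point of $\{u=\tau\}$ makes one of its defining inequalities tight, and so lies on its boundary. The last inner integral is thus at most $\Cmax$, and the total is at most $a\Cmax/\delta=La$.
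\end{proof}

\subsection{Convergence of SGD}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $r_k:=r(g_k)$. The vector $\xi_k$ is a difference of two probability vectors and uses fresh samples, so
\[
\|\xi_k\|_\infty\le1,\qquad\|\xi_k\|^2\le\|\xi_k\|_1\le2,\qquad\E[\xi_k\mid g_k]=r_k.
\]
In particular, each iterate is bounded, and all expectations below are finite.

\medskip\noindent\emph{The marginal.}
Lemma~\ref{lem:lip} gives $\|r_{k+1}-r_k\|_\infty\le2L\eta$. By \eqref{eq:support} and H\"older's inequality,
\[
F(g_{k+1})-F(g_k)\ge\eta\langle\xi_k,r_{k+1}\rangle\ge\eta\langle\xi_k,r_k\rangle-4L\eta^2.
\]
Taking expectations and summing over $k<K$ yields $\Delta\ge K\eta\,\E\|r_t\|^2-4KL\eta^2$, which is \eqref{eq:res}.

\medskip\noindent\emph{The cost.}
Expanding the square in \eqref{eq:sgd},
\begin{equation}\label{eq:drift}
\E\|g_{k+1}\|^2-\E\|g_k\|^2\le2\eta\big(\E\langle g_k,r_k\rangle+\eta\big).
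\end{equation}
The left sides, summed over $k<K$, give $\E\|g_K\|^2\ge0$. Hence $-\E\langle g_t,r_t\rangle\le\eta$, and \eqref{eq:gap} gives \eqref{eq:cost}.

\medskip\noindent\emph{The tuned step size.}
Let $\Delta>0$ and $\eta=\sqrt{\Delta/(LK)}$. Then \eqref{eq:res} reads $\E\|r_t\|^2\le5\sqrt{L\Delta/K}$, which gives the $\chi^2$ bound in \eqref{eq:tuned}. If $L\Delta K\ge1$, then $\eta\le(\Delta/L)^{1/2}(L\Delta/K)^{1/4}$, so the cost bound in \eqref{eq:tuned} follows from \eqref{eq:cost}.

If $L\Delta K<1$, then $\Delta<\eta$, and \eqref{eq:support} gives $\langle g_k,r_k\rangle\le F(g_k)-F(0)\le\Delta<\eta$. By \eqref{eq:drift}, $\E\|g_k\|^2\le4k\eta^2$, and so $\E\|g_t\|^2\le2K\eta^2=2\Delta/L$. Now \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\[
\E[\cC(\pi_{g_t})]-\cC^\star\le\big(\E\|g_t\|^2\;\E\|r_t\|^2\big)^{1/2}
\le\sqrt{10}\,\Big(\frac{\Delta}{L}\Big)^{1/2}\Big(\frac{L\Delta}{K}\Big)^{1/4}.
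\]

Finally, if $\Delta=0$, the tuned step size is zero and $g_t=0$. Taking $K=1$ and letting $\eta\downarrow0$ in \eqref{eq:res} shows that $r(0)=0$, while \eqref{eq:gap} gives $\cC(\pi_0)\le\cC^\star$. Thus \eqref{eq:tuned} holds in this case too.
\end{proof}

\end{document}
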